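\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}

\begin{document}

\begin{center}
{\large\sc A short proof of the subdifferential determination
property of upper semismooth functions}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Lassonde proved that, under continuity and finiteness conditions along
segments, an upper semismooth function on a Banach space is determined up to
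a constant by any subdifferential. We give one short proof of both versions
of his theorem. It relies on the fact that the vector field in the definition
of upper semismoothness has straight trajectories. A single elementary
inequality on the real line then replaces both Treiman's theorem on tangent
cones and the several mean value results used before. The only result of
variational analysis that we quote is Ekeland's principle.

\section{Introduction}

In a passage recalled in \cite{Las16}, Rockafellar and Wets
\cite[p.~298]{RW98} give this warning:
\begin{quote}\small
For functions $f$ that aren't subdifferentially regular, subderivatives and
subgradients can have distinct and independent roles, and some of the duality
must be relinquished.
\end{quote}
The loss can be severe. A generic nonexpansive function has the whole dual
unit ball as its Clarke subdifferential at every point \cite{BMW01}, so some
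hypothesis is needed to pass from $\del f\subset\del g$ to
$f=g+\mathrm{const}$. The convex case is due to Moreau \cite{Mor65} and
Rockafellar \cite{Roc70}. Correa and Jofr\'e \cite{CJ89} considered semismooth
functions, and Thibault and Zagrodny \cite{TZ05} directionally stable ones.
Lassonde \cite[Theorems~10 and~11]{Las17} brought these cases together under
the notion of upper semismoothness, for extended-real-valued lower
semicontinuous functions and an abstract subdifferential.

The purpose of this note is to simplify the proof of Lassonde's two theorems,
with no additional hypothesis. The proof in \cite{Las17} uses three mean value
results, a density theorem, a radial stability property of the upper Dini
derivative, and the duality formula of \cite[Theorem~3]{Las16}. That formula
is in turn derived from an estimate of Jules and Lassonde \cite{JL14} and from
the analytic form \cite{Iof84,CGT09} of Treiman's theorem \cite{Tre83}, which
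relates the Clarke tangent cone to nearby contingent cones. The sequel
\cite{Las18}, which also allows exceptional sets of measure zero, depends on
the same formula. The recent slope method of \cite{IKZ26} concerns a different
class, the primal lower regular functions.

We keep Lassonde's plan: compare the radial subderivatives of $f$ and $g$,
integrate along segments, and conclude by density. There are two savings.
First, upper semismoothness bounds the radial subderivative of $g$, on an open
set, along a field $V(x)=w-\alpha x$. The trajectories of $V$ are straight, so
the bound can be integrated in one variable. The resulting inequality bounds
the Clarke subgradients of $g$ by their very definition, and Treiman's theorem
is not needed. Second, one inequality, proved in a few lines by a level-set
argument of Zygmund, performs every integration in the proof. It handles
semicontinuous functions and countable exceptional sets together, so the two
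theorems no longer need separate treatment.

Section~\ref{s:mvi} contains this inequality. Section~\ref{s:sub} passes from
subderivatives to subgradients and back, along a field $V$ as above.
Section~\ref{s:uss} compares the subderivatives of $f$ and $g$, and
Section~\ref{s:det} proves the determination theorems.

\section{A mean value inequality with Dini subderivatives}\label{s:mvi}

If $\psi$ is a function of a real variable and $\psi(t)$ is finite, put
$\psi^r(t):=\liminf_{s\searrow0}(\psi(t+s)-\psi(t))/s$. We abbreviate lower
semicontinuous to lsc. Countable sets may be finite or empty.

\begin{proposition}[Mean value inequality]\label{p:mvi}
Let $T>0$, let $\psi:[0,T]\to\xR$ be lsc with $\psi(0)$ finite, let
$\mu\in\R$, and let $C\subset[0,T]$ be countable. Suppose that, at each
$t\in[0,T[$ where $\psi$ is finite,
\[
\psi^r(t)\le\mu\ \text{ if } t\notin C,
\qquad
\liminf_{s\searrow t}\psi(s)\le\psi(t)\ \text{ if } t\in C.
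\]
Then $\psi(T)\le\psi(0)+\mu T$.
\end{proposition}

\begin{proof}
Otherwise, for some $\mu'>\mu$, the function $k(t):=\psi(t)-\mu't$ satisfies
$k(0)<k(T)$. Choose $c\in{]}k(0),k(T){[}$ outside the countable set $k(C)$,
and let $t$ be the largest point of the nonempty compact set $\{k\le c\}$.
Then $t<T$, and $k(t)\le c<k(s)$ for all $s\in{]}t,T]$. Hence
$\psi^r(t)\ge\mu'$, which forces $t\in C$. But then
$c\le\liminf_{s\searrow t}k(s)\le k(t)\le c$, so $c\in k(C)$, a contradiction.
\end{proof}

\begin{remark}
Choosing a level that avoids the image of the exceptional set is Zygmund's
classical device; see \cite[Chapter~VI, \S7]{Sak37}.
\end{remark}

\section{Subderivatives and subdifferentials along radial fields}\label{s:sub}

Our setting is that of \cite{Las17}. Throughout, $X$ is a real Banach space
with dual $X^*$, and $f,g:X\to\xR$ are lsc. For $z$ in
$\dom f:=\{f<+\infty\}$ and $u\in X$, the lower and upper radial
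subderivatives and the Clarke--Rockafellar subderivative are
\begin{gather*}
f^r(z;u):=\liminf_{t\searrow0}\frac{f(z+tu)-f(z)}{t},\qquad
f^r_+(z;u):=\limsup_{t\searrow0}\frac{f(z+tu)-f(z)}{t},\\
f^\uparrow(z;u):=\sup_{\delta>0}\
\limsup_{\substack{t\searrow0\\ (y,f(y))\to(z,f(z))}}\
\inf_{\|v-u\|\le\delta}\frac{f(y+tv)-f(y)}{t}.
\end{gather*}
The Clarke subdifferential $\del_Cf(z)$ consists of those $z^*\in X^*$ with
$\la z^*,u\ra\le f^\uparrow(z;u)$ for all $u$. It is empty when
$z\notin\dom f$.

We fix a \emph{subdifferential} $\del$ and write
$\dom\del f:=\{x:\del f(x)\ne\emptyset\}$. Of the axioms in \cite{Las17} we use
the following two, required for every lsc $f$. The second is the Separation
Principle.
\begin{itemize}
\item[(C)] $\del f(x)\subset\del_Cf(x)$ for all $x\in X$.
\item[(SP)] If $\varphi$ is convex and Lipschitz and $f+\varphi$ has a local
minimum at $y\in\dom f$, then there are $y^*\in-\del\varphi(y)$ and a net
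$(x_\nu,x_\nu^*)$, with $x_\nu^*\in\del f(x_\nu)$, such that
\[
(x_\nu,f(x_\nu))\to(y,f(y)),\qquad x_\nu^*\xrightarrow{w^*}y^*,\qquad
\limsup_\nu\,\la x_\nu^*,x_\nu-y\ra\le0.
\]
\end{itemize}
By convexity, $(\varphi(x+tv)-\varphi(x))/t\le\varphi(x+v)-\varphi(x)$ for
$0<t\le1$. Hence, by (C), the functional $y^*$ in (SP) satisfies
\begin{equation}\label{e:convex}
-\la y^*,v\ra\le\varphi^\uparrow(y;v)\le\varphi(y+v)-\varphi(y)
\quad\text{for all } v\in X.
\end{equation}

By a \emph{radial field} we mean a map $V(x)=w-\alpha x$ with $w\in X$ and
$\alpha\ge0$. Such a field is constant or points towards $w/\alpha$. Its
trajectories are straight, since
\begin{equation}\label{e:straight}
V(y+sV(y))=(1-\alpha s)V(y).
\end{equation}

\begin{proposition}[Bounding subgradients]\label{p:upper}
Let $V$ be a radial field, $U\subset X$ an open set and $\lambda\in\R$.
If $g^r(x;V(x))\le\lambda$ for all $x\in U\cap\dom g$, then
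$\la x^*,V(x)\ra\le\lambda$ for all $x\in U$ and $x^*\in\del g(x)$.
\end{proposition}

\begin{proof}
Fix $x\in U\cap\dom g$ and $\mu>\lambda$. Take $\tau>0$ so small that
$y+sV(y)\in U$, $\alpha s<1$ and $\lambda\le\mu(1-\alpha s)$ whenever
$\|y-x\|\le\tau$ and $0\le s\le\tau$. For such $y$ and $s$,
\eqref{e:straight} and positive homogeneity give
\[
g^r(y+sV(y);V(y))\le\frac{\lambda}{1-\alpha s}\le\mu
\quad\text{if } y+sV(y)\in\dom g.
\]
Proposition~\ref{p:mvi}, with $C=\emptyset$, yields
\[
\frac{g(y+tV(y))-g(y)}{t}\le\mu
\quad\text{for } y\in\dom g,\ \|y-x\|\le\tau,\ 0<t\le\tau.
\]
As $V(y)\to V(x)$ when $y\to x$, we may take $v=V(y)$ in the definition of
$g^\uparrow(x;V(x))$. Thus $g^\uparrow(x;V(x))\le\mu$. Let
$\mu\searrow\lambda$ and use (C).
\end{proof}

For the opposite passage we use Ekeland's principle \cite{Eke74} in the
following standard form. \emph{Let $B\subset X$ be closed, let $H:B\to\xR$ be
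lsc, bounded below and finite at $z\in B$, and let $\delta>0$. Then some
$y\in B$ satisfies $H(y)+\delta\|y-z\|\le H(z)$ and minimizes
$H+\delta\|\cdot-y\|$ on $B$.}

\begin{proposition}[Producing subgradients]\label{p:lower}
Let $V$ be a radial field, $z\in\dom f$, $\eps>0$, and let
$\lambda<f^r(z;V(z))$ be real. There are $x\in X$ and $x^*\in\del f(x)$ with
\begin{equation}\label{e:goal}
\|x-z\|<\eps,\qquad f(x)<f(z)+\eps,\qquad \la x^*,V(x)\ra>\lambda.
\end{equation}
\end{proposition}

\begin{proof}
Put $u:=V(z)$ and $L:=\{z+su:s\ge0\}$, and let $d$ be the distance function
to $L$. Choose $\ell\in X^*$ with $\lambda<\la\ell,u\ra<f^r(z;u)$ if $u\ne0$.
If $u=0$, then $\lambda<0$ and we take $\ell=0$. In both cases there is
$\delta>0$ with $\la\ell,u\ra-\delta\|u\|>\lambda$, and there is a closed ball
$B$ centred at $z$ such that $F:=f-\ell$ is bounded below on $B$ and
$F\ge F(z)$ on $B\cap L$.

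For each integer $n\ge1$, Ekeland's principle gives a minimizer $y_n$ of
$F+nd+\delta\|\cdot-y_n\|$ on $B$ with
\begin{equation}\label{e:ekeland}
F(y_n)+nd(y_n)+\delta\|y_n-z\|\le F(z).
\end{equation}
Thus $d(y_n)\to0$. Bounded subsets of $L$ are relatively compact, so a
subsequence of $(y_n)$ converges to some $p\in B\cap L$. By \eqref{e:ekeland},
$F(p)+\delta\|p-z\|\le F(z)\le F(p)$, whence $p=z$. Also
$f(y_n)\le f(z)+\la\ell,y_n-z\ra$. We can therefore fix $n$ such that
$y:=y_n$ is interior to $B$ and
\[
\|y-z\|<\eps,\qquad f(y)<f(z)+\eps,\qquad
\la\ell,V(y)\ra-\delta\|V(y)\|>\lambda.
\]

Apply (SP) at $y$ with $\varphi:=-\ell+nd+\delta\|\cdot-y\|$, obtaining $y^*$
and a net $(x_\nu,x_\nu^*)$. For $t:=1/(1+\alpha)$, the map
$x\mapsto x+tV(x)=t(x+w)$ is nonexpansive. It maps $L$ into $L$, since it
sends $z+su$ to $z+t(1+s)u$. Hence $d(y+tV(y))\le d(y)$, and
\eqref{e:convex} with $v=tV(y)$ gives
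\[
\la y^*,V(y)\ra\ge\la\ell,V(y)\ra-\delta\|V(y)\|>\lambda.
\]
Finally,
$\la x_\nu^*,V(x_\nu)\ra=\la x_\nu^*,V(y)\ra-\alpha\la x_\nu^*,x_\nu-y\ra$
has lower limit at least $\la y^*,V(y)\ra$. So $(x_\nu,x_\nu^*)$ eventually
satisfies \eqref{e:goal}.
\end{proof}

\begin{remark}
(a) Proposition~\ref{p:lower} is a form of the Jules--Lassonde estimate
\cite[Theorem~2.1]{JL14}. The proof follows their penalization scheme, which
is in the tradition of Zagrodny's mean value theorem \cite{Zag88}. We use a
half-line in place of their segment, so that the penalty term is disposed of
by invariance.

(b) The statement of Proposition~\ref{p:upper} is implicit in the proof of
\cite[Theorem~3]{Las16}, and for constant fields it goes back to Borwein and
Str\'ojwas \cite{BS89}. Treiman's theorem allows \cite{Las16} to start from a
bound on the smaller Dini--Hadamard subderivative. We neither need nor recover
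that refinement. Integration along rays towards a fixed point is familiar from
Minty variational inequalities; see \cite{CGR04} and \cite[Section~3]{JL14}.
\end{remark}

\section{Upper semismooth functions}\label{s:uss}

We recall three definitions from \cite{Las17}. The function $f$ is
\emph{radially accessible} at $z\in\dom f$ from $u$ if
$\liminf_{t\searrow0}f(z+tu)=f(z)$. The function $g$ is \emph{upper
semismooth} at $z\in\dom g$ in the direction $u$ if
\begin{equation}\label{e:uss}
\inf_{\alpha\ge0}\ \limsup_{x\to_u z}\ g^r(x;u+\alpha(z-x))\le g^r(z;u).
\end{equation}
Here $x\to_u z$ means $x=z+tv$ with $t\searrow0$ and $v\to u$. In other words,
the upper limit is the infimum over $\eta>0$ of the suprema on
$D_\eta\cap\dom g$, where $D_\eta$ is the open set
\[
D_\eta:=\{z+tv:\ 0<t<\eta,\ \|v-u\|<\eta\}.
\]
Finally, $g$ is \emph{strictly upper semismooth} at $z$ in the direction $u$
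if \eqref{e:uss} holds with $x\to z$ in place of $x\to_u z$, that is, with
open balls centred at $z$ in place of the sets $D_\eta$.

\begin{proposition}[Comparison of radial subderivatives]\label{p:comp}
Let $\Omega\subset X$ be open, with $\del f(x)\subset\del g(x)$ for all
$x\in\Omega\cap\dom f$. Let $z\in\Omega\cap\dom f\cap\dom g$ and $u\ne0$.
Suppose that one of the following holds:
\begin{itemize}
\item[\rm(a)] $g$ is upper semismooth at $z$ in the direction $u$, and $f$ is
radially accessible at $z$ from $u$;
\item[\rm(b)] $g$ is strictly upper semismooth at $z$ in the direction $u$.
\end{itemize}
Then $f^r_+(z;u)\le g^r(z;u)$.
\end{proposition}

\begin{proof}
We may assume $g^r(z;u)<+\infty$. Take real numbers $\mu>\lambda>g^r(z;u)$.
By hypothesis, there are a radial field $V(x)=u+\alpha(z-x)$ and an open set
$U\subset\Omega$ such that $g^r(x;V(x))\le\lambda$ on $U\cap\dom g$. The set
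$U$ is some $D_\eta$ in case (a), and a ball centred at $z$ in case (b).

By Proposition~\ref{p:upper}, $\la x^*,V(x)\ra\le\lambda$ whenever $x\in U$
and $x^*\in\del f(x)\subset\del g(x)$. Since $U$ is open,
Proposition~\ref{p:lower} then shows that
\[
f^r(x;V(x))\le\lambda\quad\text{for all } x\in U\cap\dom f.
\]
Now $V(z+su)=(1-\alpha s)u$. So for all small $s>0$ with $z+su\in\dom f$, and
also for $s=0$ in case (b),
\[
f^r(z+su;u)\le\frac{\lambda}{1-\alpha s}\le\mu.
\]
Apply Proposition~\ref{p:mvi} to $s\mapsto f(z+su)$, with $C=\{0\}$ in case
(a) and $C=\emptyset$ in case (b). We get $f(z+tu)\le f(z)+\mu t$ for all
small $t>0$. Thus $f^r_+(z;u)\le\mu$, and $\mu>g^r(z;u)$ was arbitrary.
\end{proof}

\section{Subdifferential determination property}\label{s:det}

In this section $\Omega\subset X$ is open and convex, and
$\Omega\cap\dom f\ne\emptyset$. We call a pair $(\xb,u)$ \emph{admissible} if
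\[
\xb\in\Omega\cap\dom\del f\cap\dom\del g,\qquad u\ne0,\qquad
\xb+u\in\Omega\cap\dom f\cap\dom g,
\]
and we then write $\xb_t:=\xb+tu$. The next statement contains both of
Lassonde's theorems.

\begin{theorem}[Subdifferential determination]\label{t:main}
Suppose that, for every admissible pair $(\xb,u)$, the function
$t\mapsto g(\xb_t)$ is finite and continuous on $[0,1]$, and there is a
countable set $C\subset[0,1]$ such that, for each $t\in[0,1[$ with
$\xb_t\in\dom f$:
\begin{itemize}
\item[\rm(i)] if $t\in C$, then $f$ is radially accessible at $\xb_t$ from $u$;
\item[\rm(ii)] if $t\notin C$, then {\rm(a)} or {\rm(b)} of
Proposition~\ref{p:comp} holds at $z=\xb_t$, and at least one of
$f^r(\xb_t;u)$, $f^r_+(\xb_t;u)$, $g^r(\xb_t;u)$ is finite.
\end{itemize}
Then
\begin{equation}\label{e:det}
\del f\subset\del g\ \text{ on }\Omega\cap\dom f
\quad\Longrightarrow\quad
f=g+\mathrm{const}\ \text{ on }\Omega\cap\dom f.
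\end{equation}
\end{theorem}

\begin{proof}
Assume the inclusion, and let $h:=g-f$, a function from $\Omega\cap\dom f$ to
$\xR$. It is finite on $\Omega\cap\dom\del f$, because this set lies in
$\dom\del g\subset\dom g$.

\smallbreak
\emph{First step.} We show that
\begin{equation}\label{e:step1}
h(\xb)\le h(y)\quad\text{for all } \xb\in\Omega\cap\dom\del f
\text{ and } y\in\Omega\cap\dom f.
\end{equation}
We may assume $y\ne\xb$ and $g(y)<+\infty$. With $u:=y-\xb$, the pair
$(\xb,u)$ is then admissible. The function $\psi(t):=f(\xb_t)-g(\xb_t)$ is lsc
on $[0,1]$ and finite at $0$. Let $t\in[0,1[$ with $\psi(t)$ finite.

If $t\in C$, then $\liminf_{s\searrow t}\psi(s)=\psi(t)$, by (i) and the
continuity of $g$ on the segment. If $t\notin C$, Proposition~\ref{p:comp}
gives
\[
f^r(\xb_t;u)\le f^r_+(\xb_t;u)\le g^r(\xb_t;u),
\]
and one of these three values is a real number $\rho$. Along a sequence
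realizing $f^r(\xb_t;u)$, the difference quotients of $f$ have limit at most
$\rho$ and those of $g$ have lower limit at least $\rho$. Hence
$\psi^r(t)\le0$. Proposition~\ref{p:mvi} now gives $\psi(1)\le\psi(0)$, which
is \eqref{e:step1}.

\smallbreak
\emph{Second step.} Let $x,y\in\Omega\cap\dom f$. Proposition~\ref{p:lower},
with $V=0$ and $\lambda=-1$, provides points $x_n\in\Omega\cap\dom\del f$ with
$x_n\to x$ and $f(x_n)<f(x)+1/n$. By the lower semicontinuity of $g$ and
\eqref{e:step1},
\[
h(x)\le\liminf_n h(x_n)\le h(y).
\]
Since $x$ and $y$ are arbitrary, $h$ is constant. The constant is finite,
as it equals $h(x_1)$.
\end{proof}

\begin{corollary}[{Lassonde \cite[Theorems 10 and 11]{Las17}}]\label{c:las}
The implication \eqref{e:det} holds under either of the following hypotheses.
\begin{itemize}
\item[\rm(I)] For every admissible pair, $t\mapsto f(\xb_t)$ and
$t\mapsto g(\xb_t)$ are continuous from $[0,1]$ to $\R$. Moreover, for all but
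countably many $t\in[0,1]$, $g$ is upper semismooth at $\xb_t$ in the
direction $u$ and one of $f^r_+(\xb_t;u)$, $g^r(\xb_t;u)$ is finite.
\item[\rm(II)] For every admissible pair, $t\mapsto g(\xb_t)$ is continuous
from $[0,1]$ to $\R$. Moreover, for all $t\in[0,1[$, {\rm(a)} or {\rm(b)} of
Proposition~\ref{p:comp} holds at $z=\xb_t$ and one of $f^r(\xb_t;u)$,
$g^r(\xb_t;u)$ is finite.
\end{itemize}
\end{corollary}

\begin{proof}
Under (I), $f$ is radially accessible at $\xb_t$ from $u$ for every $t<1$, so
Theorem~\ref{t:main} applies with $C$ the exceptional set. Under (II), it
applies with $C=\emptyset$.
\end{proof}

\begin{remark}
As in the proof given in \cite{Las17}, continuity along a segment includes
finiteness. In (I) this reading is necessary. On $\R$, let $g(x)=1/|x|$ with
$g(0)=+\infty$, and let $f=g+1$ on ${]}0,+\infty{[}$ and $f=g$ elsewhere. Both
functions are continuous with values in $\xR$ and smooth away from $0$, and
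they have the same Clarke subdifferential. Yet they do not differ by a
constant.
\end{remark}

\end{document}
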